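\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Semantic Security with Unreliable Entanglement Assistance:
A Short Achievability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lederman and Pereg derived an achievable rate region for a
finite-dimensional quantum wiretap channel whose entanglement assistance
may be intercepted, under maximal error and semantic security criteria.
We give a short, self-contained proof of their theorem. In each channel
use, Alice chooses which of a fixed number of entangled pairs to encode.
An entropy calculation shows that this choice can serve as a classical
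input letter, with arbitrarily small rate loss. Ordinary random coding
and expurgation then complete the proof. The argument also improves the
inner bound, as the leakage term $I(X;EG_2)$ in the guaranteed rate is
replaced by $I(X;E)$. The same code gives their region for a passive
eavesdropper.
\end{abstract}

\section{Introduction}

Semantic security asks that a transmission reveal almost nothing to an
eavesdropper, whatever the distribution of the message \cite{BTV}. For a
wiretap code, this calls for a bound that holds for each message
separately. Reliability is then naturally measured by the maximal error
probability.

Entanglement can raise communication rates \cite{BSST}, but it may fail
to reach the receiver. Pereg, Deppe, and Boche \cite{PDB} proposed to
handle such failures by sending two messages. Bob always recovers the
\emph{guaranteed} message, and he also recovers the \emph{excess} message
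when the entanglement arrives. Alice does not know which case occurs.

Secrecy without assistance was studied by Cai, Winter, and Yeung
\cite{CWY} and by Devetak \cite{Dev}. Qi, Sharma, and Wilde \cite{QSW}
treated a single message with reliable assistance that is also accessible
to Eve. Lederman and Pereg combined secrecy with unreliable assistance,
first for uniform messages \cite{LP1} and then under semantic security
\cite{LP}. An extended manuscript \cite{LP3} includes multi-letter
capacity formulas as well. There are two models:
\begin{enumerate}
\item \emph{Interception:} If Bob does not get his share, Eve holds it.
\item \emph{Loss:} The share may disappear, but Eve never holds it.
\end{enumerate}

The main theorem of \cite{LP} is an inner bound for interception. Its
proof encodes with Heisenberg--Weyl operators on conditional type
classes, and imports the analysis of that code from \cite{PDB,LP1}.
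Secrecy for all messages is obtained from a doubly exponential
concentration bound. The maximal error criterion is met through
expurgation, an additional transmission block, random message
permutations, and a Chernoff bound, following Cai \cite{Cai}.

Here, we prove the theorem without those constructions, for the same
finite-dimensional setting. Alice and Bob share $L$ entangled pairs per
channel use, and Alice treats the index of the pair that she encodes as
a classical input letter. For large $L$, this letter carries nearly the
required information to Bob, while Bob's share becomes nearly independent
of the channel outputs (Lemma~\ref{lem:reduction}). What remains is a
coding problem with classical inputs. We solve it with two i.i.d.\
codebooks, bounds in expectation, and expurgation. The near independence
also yields a better bound on the guaranteed rate.

Encoding by the position of an entangled pair is due to Anshu, Jain, and
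Warsi \cite{AJW}, and hiding that position is the convex-split idea of
Anshu, Devabathini, and Jain \cite{ADJ}. The closest precedent for our
code is \cite{QSW}, which applies both to whole blocks, with exponentially
many pairs. We apply them letter by letter, where only a limit of
entropies is needed. Reductions of assisted to unassisted coding go back
to \cite{BSST,Shor}, with unitary encodings. The local randomization
follows \cite{CWY,Dev}, and the two-stage decoder follows \cite{PDB}.

\section{Coding Definitions}

We use the model of \cite{LP}. Hilbert spaces are finite-dimensional,
alphabets are finite, and logarithms are to base $2$. Alice, Bob, and Eve
are connected by a memoryless channel $\mathcal N_{A\to BE}$.

\begin{definition}
A $(2^{nR},2^{nR'},n)$ code has message sets of sizes
$M=\lceil 2^{nR}\rceil$ and $M'=\lceil 2^{nR'}\rceil$. It is specified by
a pure state $\Psi_{G_A^nG_B^n}$, an encoding channel
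$\mathcal F^{(m,m')}_{G_A^n\to A^n}$ for each message pair, a POVM
$\{D_{m,m'}\}$ on $B^nG_B^n$, and a POVM $\{D^*_m\}$ on $B^n$.
\end{definition}

The dimensions of the shares $G_A$ and $G_B$ are not restricted. Sending
$(m,m')$ produces the state
\[
\rho^{m,m'}_{B^nE^nG_B^n}
=\big((\mathcal N^{\otimes n}\circ\mathcal F^{(m,m')})
\otimes\mathrm{id}\big)(\Psi).
\]
Bob knows whether he has $G_B^n$ and chooses his POVM accordingly. His
error probabilities with and without it are
\begin{align*}
P_e(m,m')&=1-\Tr\big(D_{m,m'}\,\rho^{m,m'}_{B^nG_B^n}\big),\\
P_e^*(m,m')&=1-\Tr\big(D^*_m\,\rho^{m,m'}_{B^n}\big).
\end{align*}

\section{Semantic Security}

\subsection{Security Under Interception}
Eve may hold both $E^n$ and $G_B^n$. Given a state $\theta$ that does not
depend on the messages, let
\[
\Delta(m,m')=\tfrac12
\big\|\rho^{m,m'}_{E^nG_B^n}-\theta_{E^nG_B^n}\big\|_1 .
\]

\begin{definition}
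A pair $(R,R')$ is achievable if there are $(2^{nR},2^{nR'},n)$ codes and
states $\theta$ for which the maxima of $P_e$, $P_e^*$, and $\Delta$ over
all $(m,m')$ tend to zero as $n\to\infty$. The closure of the set of
achievable pairs is the capacity region
$\mathcal C_{\rm SI}(\mathcal N)$.
\end{definition}

\subsection{Passive Eavesdropper}
Eve holds only $E^n$. The region $\mathcal C_{\rm PE}(\mathcal N)$ is
defined in the same way, with
$\Delta(m,m')=\frac12\|\rho^{m,m'}_{E^n}-\theta_{E^n}\|_1$.

\section{Main Results}

An \emph{ensemble} consists of a distribution $p_X$, a state
$\varphi_{G_1G_2}$, and channels $\mathcal F^{(x)}_{G_1\to A}$. It
determines the states
\begin{align*}
\omega^x_{BEG_2}&=\big((\mathcal N\circ\mathcal F^{(x)})
\otimes\mathrm{id}\big)(\varphi_{G_1G_2}),\\
\omega_{XBEG_2}&=\sum_x p_X(x)\proj{x}\otimes\omega^x_{BEG_2}.
\end{align*}
All unions below are over ensembles, rates are nonnegative, and
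$[t]_+=\max(t,0)$.

\subsection{Security Under Interception}
Let $\mathcal R^+_{\rm SI}(\mathcal N)$ be the union of the sets of pairs
$(R,R')$ such that
\begin{align}
R&\le[I(X;B)_\omega-I(X;E)_\omega]_+, \label{eq:R}\\
R'&\le[I(G_2;B|X)_\omega-I(G_2;E|X)_\omega]_+. \label{eq:Rp}
\end{align}
The region $\mathcal R_{\rm SI}(\mathcal N)$ of \cite{LP} is obtained by
writing $I(X;EG_2)_\omega$ in place of $I(X;E)_\omega$ in \eqref{eq:R}.

\begin{theorem}\label{thm:SI}
For every finite-dimensional wiretap channel,
\[
\mathcal C_{\rm SI}(\mathcal N)\supseteq
\mathcal R^+_{\rm SI}(\mathcal N)\supseteq
\mathcal R_{\rm SI}(\mathcal N).
\]
\end{theorem}

The second inclusion holds because $I(X;E)_\omega\le I(X;EG_2)_\omega$,
so the theorem contains \cite[Theorem 1]{LP}. The first inclusion is
proved in Section~\ref{sec:proof}.

\subsection{Passive Eavesdropper}
Let $\mathcal R_{\rm PE}(\mathcal N)$ be the union of the sets of pairs
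that satisfy \eqref{eq:R} and $R'\le I(G_2;B|X)_\omega$.

\begin{theorem}[{\cite[Theorem 2]{LP}}]\label{thm:PE}
For every finite-dimensional wiretap channel,
$\mathcal C_{\rm PE}(\mathcal N)\supseteq\mathcal R_{\rm PE}(\mathcal N)$.
\end{theorem}

The proof, in Section~\ref{sec:passive}, uses the same code with no
randomization of the excess message.

\subsection{Example: Amplitude Damping Channel}
Let the damping parameter be $\gamma<\frac12$, and give Eve the
environment. As in \cite{LP}, take a uniform bit $X$, let
$\mathcal F^{(x)}$ flip the qubit when $x=1$, and let
$|\varphi\rangle=\sqrt{1-q}\,|00\rangle+\sqrt q\,|11\rangle$ with
$0\le q\le\frac12$. With $h$ the binary entropy, put
\[
c=h\big(\tfrac{1-\gamma}{2}\big)-h\big(\tfrac{\gamma}{2}\big),\qquad
d=H(B|X)_\omega-H(E|X)_\omega .
\]
Each $\omega^x_{BEG_2}$ is pure, so the differences in \eqref{eq:R} and
\eqref{eq:Rp} equal $c-d$ and $2d$. The value of $d$ is continuous in
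$q$, and it equals $0$ at $q=0$ and $c$ at $q=\frac12$. Hence the entire
segment from $(c,0)$ to $(0,2c)$ lies in
$\mathcal C_{\rm SI}(\mathcal N)$. For $\gamma=0.3$, we have
$2c\approx0.648$. The segment bridges the gap next to $(0,0.648)$ in the
boundary that \cite{LP} computes for these ensembles.

\section{Proof of Theorem~\ref{thm:SI}}\label{sec:proof}

Fix an ensemble. We may assume that $\varphi_{G_1G_2}$ is pure, by adding
to $G_1$ a purifying system that every $\mathcal F^{(x)}$ discards. This
does not change $\omega$.

\subsection{Reduction to Classical Inputs}

For each channel use, let the shared state be $\varphi^{\otimes L}$, and
denote Bob's share by $G\equiv G_B=(G_{2,1},\dots,G_{2,L})$. To
\emph{send the letter} $(x,j)$, where $j\in[1:L]$, Alice applies
$\mathcal F^{(x)}$ to her half of pair $j$, transmits the result, and
discards her other halves. The output is
\[
\tau^{x,j}_{BEG}=\omega^x_{BEG_{2,j}}\otimes
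\bigotimes_{\ell\ne j}\varphi_{G_{2,\ell}} .
\]
Its marginals are
\begin{equation}\label{eq:marg}
\tau^{x,j}_{BE}=\omega^x_{BE},\qquad
\tau^{x,j}_{G}=\varphi_{G_2}^{\otimes L}.
\end{equation}
Let $\tau_{XJBEG}$ be the joint state when $X\sim p_X$ and $J$ is uniform
and independent of $X$. We write $\tau^x$ and $\tau^j$ for the states
conditioned on $X=x$ alone and on $J=j$ alone.

\begin{lemma}\label{lem:reduction}
We have $I(X;B)_\tau=I(X;B)_\omega$, and as $L\to\infty$,
\begin{align*}
I(J;XBG)_\tau&\to I(G_2;B|X)_\omega,\\
I(J;XEG)_\tau&\to I(G_2;E|X)_\omega,\\
I(X;EG)_\tau&\to I(X;E)_\omega .
\end{align*}
\end{lemma}

\begin{proof}
The equality follows from \eqref{eq:marg}. Let $W$ stand for $XB$ or
$XE$. Then $H(W)_\tau=H(W)_\omega$, $H(G)_\tau=LH(G_2)_\omega$, and
$H(WG|J)_\tau=H(WG_2)_\omega+(L-1)H(G_2)_\omega$. Therefore,
\begin{equation}\label{eq:sum}
I(J;WG)_\tau+I(W;G)_\tau=I(W;G_2)_\omega .
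\end{equation}
Now write the first term as an average of relative entropies, and in the
$j$th of them trace out all of $G$ except $G_{2,j}$. By data processing,
\begin{align*}
&I(J;WG)_\tau=\frac1L\sum_{j}D\big(\tau^j_{WG}\,\big\|\,\tau_{WG}\big)\\
&\quad\ge D\Big(\omega_{WG_2}\,\Big\|\,\tfrac1L\,\omega_{WG_2}
+\big(1-\tfrac1L\big)\,\omega_W\otimes\omega_{G_2}\Big).
\end{align*}
The last expression tends to $I(W;G_2)_\omega$ by continuity, since both
arguments live on the support of $\omega_W\otimes\omega_{G_2}$, where
that operator is invertible. Both terms on the left of \eqref{eq:sum} are
nonnegative, so
\[
I(J;WG)_\tau\to I(W;G_2)_\omega,\qquad I(W;G)_\tau\to0 .
\]
As $I(X;G_2)_\omega=0$, the chain rule gives the first two limits of the
lemma. The third follows from
$I(X;EG)_\tau=I(X;E)_\omega+I(X;G|E)_\tau$ and
$0\le I(X;G|E)_\tau\le I(XE;G)_\tau$.
\end{proof}

\subsection{Random Code Analysis}

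We use the gentle measurement lemma \cite{Win}, \cite[Sec.~9.4]{Wilde}:
for a state $\rho$ and $0\le\Lambda\le\Id$,
\begin{equation}\label{eq:gentle}
\big\|\rho-\sqrt\Lambda\,\rho\sqrt\Lambda\big\|_1
\le2\sqrt{1-\Tr(\Lambda\rho)} .
\end{equation}
We also use the two basic facts about random codes for a channel with a
classical input: packing \cite{Hol,SW} and covering \cite{AW,CG}. Their
short proofs are included in the Appendix. A sequence in a superscript
denotes a tensor product, as in
$\sigma^{u^n}=\sigma^{u_1}\otimes\dots\otimes\sigma^{u_n}$.

\begin{lemma}\label{lem:random}
Let $\sigma_{UV}=\sum_up_U(u)\proj{u}\otimes\sigma^u_V$. Draw
$u^n(1),\dots,u^n(N)$ independently from $p_U^n$, where
$\frac1n\log N\to r$, and put $\sigma_i=\sigma^{u^n(i)}$.
\begin{enumerate}
\item[(a)] If $r<I(U;V)_\sigma$, there is a POVM $\{\Lambda_i\}$,
depending on the codebook, with
$\max_i\EE[1-\Tr(\Lambda_i\sigma_i)]\to0$.
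\item[(b)] If $r>I(U;V)_\sigma$, then
$\EE\big\|\frac1N\sum_i\sigma_i-\sigma_V^{\otimes n}\big\|_1\to0$.
\end{enumerate}
\end{lemma}

Since $\mathcal C_{\rm SI}(\mathcal N)$ is closed, it suffices to achieve
pairs in which each rate is either zero or strictly below its bound in
\eqref{eq:R}--\eqref{eq:Rp}. Suppose for now that both rates are
positive. By Lemma~\ref{lem:reduction}, we can fix $L$, $R_0$, and $R_0'$
such that
\begin{align}
I(X;EG)_\tau&<R_0<I(X;B)_\tau-R, \label{eq:R0}\\
I(J;XEG)_\tau&<R_0'<I(J;XBG)_\tau-R'. \label{eq:R0p}
\end{align}

\emph{Codebooks:}
We begin with surplus messages, $m\in[1:2M-1]$ and $m'\in[1:2M'-1]$. Let
$K=\lceil2^{nR_0}\rceil$ and $K'=\lceil2^{nR_0'}\rceil$. Draw codewords
$x^n(m,k)$, $k\in[1:K]$, from $p_X^n$, and codewords $j^n(m',k')$,
$k'\in[1:K']$, uniformly from $[1:L]^n$, all independently.

\emph{Encoder:}
The shared state is $\Psi=\varphi^{\otimes Ln}$. Alice picks $k$ and $k'$
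uniformly and independently, and sends the letters
$(x_i(m,k),j_i(m',k'))$ for $i=1,\dots,n$. Thus
\[
\rho^{m,m'}=\frac1{KK'}\sum_{k,k'}\tau^{x^n(m,k),\,j^n(m',k')}.
\]

\emph{Decoder:}
Lemma~\ref{lem:random}(a) with $(U,V)=(X,B)$ gives a POVM
$\{\Lambda_{m,k}\}$ on $B^n$. With $(U,V)=(J,XBG)$, it gives a POVM
$\{\Gamma_{m',k'}\}$ on $X^nB^nG^n$ that depends only on the second
codebook. For each $x^n$, the operators
$\Gamma^{x^n}_{m'}=\sum_{k'}\langle x^n|\Gamma_{m',k'}|x^n\rangle$ form a
POVM on $B^nG^n$. Bob first measures $\{\Lambda_{m,k}\}$. If he has
$G^n$, he then uses the decoded codeword to measure $m'$. That is,
\begin{align*}
D^*_m&=\sum_k\Lambda_{m,k},\\
D_{m,m'}&=\sum_k\sqrt{\Lambda_{m,k}}\;\Gamma^{x^n(m,k)}_{m'}
\sqrt{\Lambda_{m,k}} .
\end{align*}

\emph{Error and security bounds:}
Abbreviate $x^n=x^n(m,k)$ and $j^n=j^n(m',k')$. There is a sequence
$\epsilon_n\to0$ such that, for all values of the indices,
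\begin{align}
\EE\big[1-\Tr\big(\Lambda_{m,k}\,\omega^{x^n}_{B^n}\big)\big]
&\le\epsilon_n, \label{eq:b1}\\
\EE\big[1-\Tr\big(\Gamma^{x^n}_{m'}\,\tau^{x^n,j^n}_{B^nG^n}\big)\big]
&\le\epsilon_n, \label{eq:b2}\\
\EE\Big\|\frac1{K'}\sum_{k'}\tau^{x^n,j^n(m',k')}_{E^nG^n}
-\tau^{x^n}_{E^nG^n}\Big\|_1&\le\epsilon_n, \label{eq:b3}\\
\EE\Big\|\frac1K\sum_k\tau^{x^n(m,k)}_{E^nG^n}
-\tau_{EG}^{\otimes n}\Big\|_1&\le\epsilon_n. \label{eq:b4}
\end{align}
The first two bounds come from the two uses of part (a) above. The last
two are part (b), with $(U,V)=(J,XEG)$ and $(U,V)=(X,EG)$, applied to the
codewords of a single message. The four rate conditions are exactly
\eqref{eq:R0}--\eqref{eq:R0p}.

For \eqref{eq:b2} and \eqref{eq:b3}, note that the output states in
Lemma~\ref{lem:random} are block diagonal in the classical register
$X^n$. The traces and trace norms there are therefore averages over a
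sequence drawn from $p_X^n$, independently of the second codebook. The
codeword $x^n(m,k)$ is such a sequence.

By \eqref{eq:marg}, the marginal of $\tau^{x^n,j^n}$ on $B^n$ is
$\omega^{x^n}_{B^n}$. So \eqref{eq:b1} gives
$\EE P_e^*(m,m')\le\epsilon_n$. Keeping only the $k$th term of $D_{m,m'}$
and using \eqref{eq:gentle}, we also have
\begin{multline*}
\Tr\big(D_{m,m'}\tau^{x^n,j^n}_{B^nG^n}\big)\ge
\Tr\big(\Gamma^{x^n}_{m'}\tau^{x^n,j^n}_{B^nG^n}\big)\\
-2\sqrt{1-\Tr\big(\Lambda_{m,k}\,\omega^{x^n}_{B^n}\big)} .
\end{multline*}
Hence $\EE P_e(m,m')\le\epsilon_n+2\sqrt{\epsilon_n}$, by
\eqref{eq:b1}, \eqref{eq:b2}, and Jensen's inequality. Finally, take
$\theta=\tau_{EG}^{\otimes n}$. Averaging \eqref{eq:b3} over $k$ and
adding \eqref{eq:b4} gives $\EE\Delta(m,m')\le\epsilon_n$, by the triangle
inequality. Thus $e=P_e+P_e^*+\Delta$ satisfies
\begin{equation}\label{eq:e}
\EE\,e(m,m')\le\lambda_n\equiv3\epsilon_n+2\sqrt{\epsilon_n}
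\quad\text{for all }m,m'.
\end{equation}

\subsection{De-randomization and Semantic Security}\label{sec:expurgate}

View $e(m,m')$ as a table with rows $m$ and columns $m'$. By
\eqref{eq:e}, we can fix codebooks for which the mean of the table is at
most $\lambda_n$.

Among $2t-1$ nonnegative numbers, each of the $t$ smallest is at most
twice the mean. Keep the $M$ rows with the smallest means, each of which
is at most $2\lambda_n$. In each of these rows, keep the $M'$ smallest
entries, each of which is at most $4\lambda_n$.

Renumber the kept rows by $[1:M]$, and the kept entries of each row by
$[1:M']$. Different rows may keep different columns. This causes no
difficulty, because Alice knows both messages, and Bob decodes $m$
whenever he decodes $m'$. Bob renumbers his measurement outcomes in the
same way, and makes an arbitrary decision on a deleted outcome.

The states of the kept pairs are unchanged, and their error probabilities
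do not increase. We obtain a $(2^{nR},2^{nR'},n)$ code in which $P_e$,
$P_e^*$, and $\Delta$ are at most $4\lambda_n\to0$ for every message
pair.

\subsection{Zero Rates}\label{sec:zero}

If $R'=0$, drop the upper bound in \eqref{eq:R0p}. There is only one
excess message, so \eqref{eq:b2} holds with $\Gamma^{x^n}_1=\Id$.

If $R=0$, first replace $p_X$ by a point mass at a letter that maximizes
$I(G_2;B)_{\omega^x}-I(G_2;E)_{\omega^x}$. This does not lower the bound
\eqref{eq:Rp}. Take $R_0=0$ in place of \eqref{eq:R0}. The first codebook
is then a single deterministic word, and with $\Lambda_{1,1}=\Id$ the left
sides of \eqref{eq:b1} and \eqref{eq:b4} vanish.

The rest of the proof is unchanged in both cases. \qed

\section{Proof of Theorem~\ref{thm:PE}}\label{sec:passive}

Use the same code with $R_0'=0$, so that $K'=1$. In place of
\eqref{eq:R0p}, require $R'<I(J;XBG)_\tau$. By
Lemma~\ref{lem:reduction}, this holds for large $L$ whenever
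$R'<I(G_2;B|X)_\omega$. The bounds \eqref{eq:b1}, \eqref{eq:b2}, and
\eqref{eq:b4} remain valid. The bound \eqref{eq:b3} is not needed, since
\eqref{eq:marg} gives
\[
\rho^{m,m'}_{E^n}=\frac1K\sum_k\omega^{x^n(m,k)}_{E^n}.
\]
Tracing out $G^n$ in \eqref{eq:b4} yields $\EE\Delta(m,m')\le\epsilon_n$
for $\theta=\omega_E^{\otimes n}$. So \eqref{eq:e} holds, and
Section~\ref{sec:expurgate} applies. Zero rates are treated as in
Section~\ref{sec:zero}, with a letter that maximizes
$I(G_2;B)_{\omega^x}$. \qed

\section{Summary and Discussion}

Both inner bounds of \cite{LP} follow from one entropy calculation and
standard coding for classical inputs. The entanglement enters the
analysis only through \eqref{eq:marg} and Lemma~\ref{lem:reduction}.
Maximal error and semantic security come from the same expurgation step.

The improvement in \eqref{eq:R} has a simple cause. Eve is not told which
pair was encoded, and once the position is randomized, the intercepted
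share is nearly independent of $X$ and her channel output. For a given
ensemble, interception therefore lowers only the bound on the excess
rate, compared with the passive model.

Our code uses $L$ copies of $\varphi$ per channel use, whereas the code
of \cite{LP} uses one. The number $L$ depends on the channel, the
ensemble, and the rates, but not on $n$. The capacity regions place no
limit on this resource. We have not tried to minimize it, and we do not
claim a converse for $\mathcal R^+_{\rm SI}(\mathcal N)$.

\appendix[Proof of Lemma~\ref{lem:random}]

This is the usual typical-subspace argument. Put $I=I(U;V)_\sigma$ and
fix $0<\eta<|r-I|/2$. Let $\Pi$ be the spectral projector of
$\sigma_V^{\otimes n}$ for the eigenvalues between $2^{-n(H(V)+\eta)}$
and $2^{-n(H(V)-\eta)}$. Define $\Pi_i$ from $\sigma_i$ in the same way,
with $H(V|U)$ in place of $H(V)$. Then
\begin{align*}
\Tr\Pi&\le2^{n(H(V)+\eta)},\\
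\Pi\sigma_V^{\otimes n}\Pi&\le2^{-n(H(V)-\eta)}\Id,\\
\Tr\Pi_i&\le2^{n(H(V|U)+\eta)},\\
\Pi_i\sigma_i&\le2^{-n(H(V|U)-\eta)}\Id .
\end{align*}
Note that $\EE\sigma_i=\sigma_V^{\otimes n}$. The weak law of large
numbers, applied to the logarithms of the eigenvalues, shows that
$\EE\Tr(\Pi\sigma_i)\to1$ and $\EE\Tr(\Pi_i\sigma_i)\to1$. By
\eqref{eq:gentle} and Jensen's inequality,
\[
\kappa_n\equiv\EE\big[1-\Tr(\Pi_i\sigma_i)
+\|\sigma_i-\Pi\sigma_i\Pi\|_1\big]\to0,
\]
and $\kappa_n$ does not depend on $i$.

(a) Let $T_i=\Pi\,\Pi_i\,\Pi$, so that
$\EE[1-\Tr(T_i\sigma_i)]\le\kappa_n$. For $\ell\ne i$, independence gives
\[
\EE\Tr(T_\ell\sigma_i)=\EE\Tr\big(\Pi_\ell\,\Pi\sigma_V^{\otimes n}\Pi\big)
\le2^{-n(I-2\eta)} .
\]
Let $S=\sum_iT_i$ and $\Lambda_i=S^{-1/2}T_iS^{-1/2}$, with the inverse
taken on the support. The Hayashi--Nagaoka inequality
\cite[Lemma 2]{HN}, valid for any operators $0\le T_i\le\Id$, states that
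\[
\Id-\Lambda_i\le2(\Id-T_i)+4\sum_{\ell\ne i}T_\ell .
\]
The expected error is thus at most $2\kappa_n+4N2^{-n(I-2\eta)}\to0$.
Adding $\Id-\sum_i\Lambda_i$ to one element completes the POVM without
increasing any error.

(b) Let $\tilde\sigma_i=\Pi\,\Pi_i\sigma_i\,\Pi\ge0$, so that
$\EE\|\sigma_i-\tilde\sigma_i\|_1\le\kappa_n$. The operator
$Z=\frac1N\sum_i(\tilde\sigma_i-\EE\tilde\sigma_i)$ is supported on the
range of $\Pi$, and it is an average of independent centered terms. By
the Cauchy--Schwarz inequality,
\begin{align*}
\big(\EE\|Z\|_1\big)^2&\le\Tr\Pi\cdot\EE\Tr Z^2\\
&\le\frac{\Tr\Pi}{N}\,\EE\Tr\tilde\sigma_1^2
\le\frac{2^{n(I+2\eta)}}{N}\to0 .
\end{align*}
The expectation in (b) is at most $2\kappa_n+\EE\|Z\|_1\to0$. \qed

\begin{thebibliography}{99}

\bibitem{BTV} M.~Bellare, S.~Tessaro, and A.~Vardy, ``Semantic security
for the wiretap channel,'' in \emph{Proc. CRYPTO}, 2012, pp.~294--311.

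\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V.
Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the
reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48,
no.~10, pp.~2637--2655, 2002.

\bibitem{PDB} U.~Pereg, C.~Deppe, and H.~Boche, ``Communication with
unreliable entanglement assistance,'' \emph{IEEE Trans. Inf. Theory},
vol.~69, no.~7, pp.~4579--4599, 2023.

\bibitem{CWY} N.~Cai, A.~Winter, and R.~W. Yeung, ``Quantum privacy and
quantum wiretap channels,'' \emph{Probl. Inf. Transm.}, vol.~40,
pp.~318--336, 2004.

\bibitem{Dev} I.~Devetak, ``The private classical capacity and quantum
capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
no.~1, pp.~44--55, 2005.

\bibitem{QSW} H.~Qi, K.~Sharma, and M.~M. Wilde, ``Entanglement-assisted
private communication over quantum broadcast channels,'' \emph{J. Phys.
A}, vol.~51, no.~37, 374001, 2018.

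\bibitem{LP1} M.~Lederman and U.~Pereg, ``Secure communication with
unreliable entanglement assistance,'' in \emph{Proc. IEEE ISIT}, 2024,
pp.~1017--1022. arXiv:2401.12861.

\bibitem{LP} M.~Lederman and U.~Pereg, ``Semantic security with
unreliable entanglement assistance: Interception and loss,'' in
\emph{Proc. IEEE ITW}, 2024, pp.~693--698. arXiv:2404.12880.

\bibitem{LP3} M.~Lederman and U.~Pereg, ``Secure communication with
unreliable entanglement assistance: Interception and loss,'' manuscript,
2024.

\bibitem{Cai} N.~Cai, ``The maximum error probability criterion, random
encoder, and feedback, in multiple input channels,'' \emph{Entropy},
vol.~16, no.~3, pp.~1211--1242, 2014.

\bibitem{AJW} A.~Anshu, R.~Jain, and N.~A. Warsi, ``One shot entanglement
assisted classical and quantum communication over noisy quantum channels:
A hypothesis testing and convex split approach,'' arXiv:1702.01940, 2017.

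\bibitem{ADJ} A.~Anshu, V.~K. Devabathini, and R.~Jain, ``Quantum message
compression with applications,'' arXiv:1410.3031, 2014.

\bibitem{Shor} P.~W. Shor, ``The classical capacity achievable by a
quantum channel assisted by limited entanglement,''
arXiv:quant-ph/0402129, 2004.

\bibitem{Win} A.~Winter, ``Coding theorem and strong converse for quantum
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~7,
pp.~2481--2485, 1999.

\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed.
Cambridge Univ. Press, 2017.

\bibitem{Hol} A.~S. Holevo, ``The capacity of the quantum channel with
general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1,
pp.~269--273, 1998.

\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, ``Sending classical
information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56,
pp.~131--138, 1997.

\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for
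identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~48, no.~3, pp.~569--579, 2002.

\bibitem{CG} H.-C. Cheng and L.~Gao, ``Error exponent and strong converse
for quantum soft covering,'' arXiv:2202.10995, 2022.

\bibitem{HN} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity
of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49,
no.~7, pp.~1753--1768, 2003.

\end{thebibliography}

\end{document}
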